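# A Product Lower Bound on the Number of Source Tasks for Transferring Sign Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Galanti, Wolf and Hazan, the weights on a set $I$ of edges of a sign network are learned from source tasks and frozen. The remaining edges $J$ are retrained for each task. When $I$ consists of the first layers, their bound asks for roughly $|I|$ source tasks. We extend that bound to every choice of $I$, at the price of a term that can be as large as $|I||J|$.

We then show that the product is necessary. Our examples are fully connected networks whose only task-specific part is a binary prompt, and whose input weights form a constant fraction of $I$. For these networks, our bound on the number of tasks is tight up to a logarithm among rules that keep the architecture.

The product survives noiseless tasks and larger architectures. Suppose that the learner may return any class with at most $2^b$ times the original budget of decision boundaries per line. This permits a $2^b$ times wider network of any depth, or a list of $2^b$ networks. In the realizable case, expected risk $\epsilon$ then takes
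$$\Theta\left(\frac{|I||J|}{(b+1)\epsilon}\right)$$
source tasks, provided that $\epsilon\le 1/20$ and $|J|/(b+1)\ge\log(|I|/\epsilon)$. The lower bounds are worst-case and use high-precision weights. They hold for any number of examples per task.

## 1 Introduction

A pretrained network can be adapted at either end. One may keep its first layers and fit a new classifier on top of them. One may also keep the whole network and steer it with a short task description that is supplied together with the input. In both cases most weights are shared, and they have to be learned from a limited supply of tasks.

Consider a network that decides whether a recording belongs to a given speaker, so that each speaker is a task. In the first design, enrolling a speaker means training an output layer. In the second, it means choosing a string of bits that identifies the voice to the network. The two designs may have the same numbers of shared and task-specific weights. Do they need the same number of training speakers?

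Galanti et al. (2016) analyze the first design. Their Theorem 11 bounds the generalization gap, for $k$ source tasks with $m$ examples each, by
$$O\left(\sqrt{\frac{|I|\log(emk)}{k}}+\sqrt{\frac{|J|\log(em)}{m}}\right).\tag{1}$$
They conclude that $k$ has to pay for the shared weights and hardly depends on the specific ones. Their framework allows any set $I$ of edges to be shared, but their VC-style analysis covers only the first layers.

This paper determines how far (1) extends. The relevant quantity is the number of pairs in which a specific edge lies upstream of a shared one. Theorem 1 gives a bound in terms of this number, and removes the dependence of the first term on $m$. Theorem 2 shows that the resulting product $|I||J|$ is necessary in the second design.

Our main results, Theorems 3 and 4, ask whether a learner can avoid the product by transferring a larger network. Under the conditions in the abstract, a factor of $2^b$ in size saves a factor of $\Theta(b+1)$ in source tasks. In particular, a polynomially wider network saves at most a logarithm.

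**Table 1: Summary of notations**

| Symbol | Meaning |
|---|---|
| $d$, $\mathcal D$ | a task; a factory (a distribution over tasks) |
| $k$, $m$ | number of source tasks; examples per task |
| $E=I\sqcup J$ | edges, split into shared and specific ones |
| $B_u$, $\mathscr C$ | the bias with shared weights $u$; the family of all such biases |
| $\Lambda$ | number of inversions |
| $p$, $q$, $w$ | input dimension; prompt length; width of the first hidden layer |
| $b$ | slack allowed to the learner |
| $c$, $C$ | positive absolute constants that may change from line to line |

## 2 Background

**Sign networks** A sign network is a finite acyclic graph with real inputs, a constant neuron and one output. Every other neuron returns the sign of a weighted sum of its inputs, with $\operatorname{sign}(0)=1$. We allow edges to skip layers. Labels are $\pm1$, the loss is the 0-1 loss, and logarithms are natural. We make the usual measurability assumptions.

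**Counting** Any $K$ affine functions on $\mathbb R^\kappa$ produce at most
$$\sum_{i\le\kappa}2^i\binom Ki\le(2K+1)^\kappa\tag{2}$$
sign vectors in $\{-,0,+\}^K$. Applying this one neuron at a time shows that a network with $\kappa$ free weights, the rest being fixed, has at most $(2n+1)^\kappa$ tables of activations on $n$ inputs. Its VC dimension is therefore at most $C(\kappa+1)\log(\kappa+3)$.

**Generalization bounds** We use three standard facts. For the first two see Vershynin (2018, Chapter 8). The third is the bound of Blumer et al. (1989), integrated over the error level.

- **(F1)** If a class has VC dimension at most $v$, where $v\ge1$, then $\mathbb E_{s\sim d^m}\sup_h|\epsilon_d(h)-\epsilon_s(h)|\le C\sqrt{v/m}$. Here $\epsilon_d$ and $\epsilon_s$ are the true and empirical risks.
- **(F2)** Suppose that a class of $[0,1]$-valued functions has $\gamma$-packing number at most $\mathcal M(\gamma)$ in every empirical $L_2$ metric. Its expected uniform deviation on $k$ i.i.d. points is at most $Ck^{-1/2}\int_0^1\sqrt{\log(2\mathcal M(\gamma))}\,d\gamma$.
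- **(F3)** Let a class of events have growth function $\Pi$. The supremum of the probabilities of those events that are missed by $k$ i.i.d. points has expectation at most $C\log(2\Pi(2k))/k$.

**Linear inequalities** An *elementary vector* of a subspace is a nonzero vector of minimal support. Its support determines it up to scaling.

- **(F4)** A subspace $L\subseteq\mathbb R^n$ is disjoint from a product of nonempty intervals if and only if some elementary vector of $L^\perp$ has positive inner product with every point of that product (Rockafellar, 1970, Theorem 22.6). The intervals need not be closed or bounded.

## 3 Problem setup

### 3.1 The randomized factory

We use the randomized model of Galanti et al. (2016), which builds on Baxter (2000). A factory $\mathcal D$ draws tasks $d_1,\dots,d_k$ independently, and the learner receives $S=(s_1,\dots,s_k)$ with $s_i\sim d_i^m$.

Fixing the weights $u$ on $I$ and letting the weights on $J$ vary gives a *bias* $B_u$. We write $\mathscr C=\{B_u\}$. For a nonempty class $B$, put
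$$\epsilon_d(B)=\inf_{h\in B}\epsilon_d(h),\qquad \epsilon_{\mathcal D}(B)=\mathbb E_{d\sim\mathcal D}\,\epsilon_d(B),\qquad \epsilon_S(B)=\frac1k\sum_{i=1}^k\min_{h\in B}\epsilon_{s_i}(h).$$

A *transferring rule* $N$ maps $S$ to a class, possibly at random. The C-ERM rule minimizes $\epsilon_S$ over $\mathscr C$. A factory is *realizable* if $\epsilon_{\mathcal D}(B_u)=0$ for some $u$.

**Definition 1 (Inversions).** A pair $(e,f)\in I\times J$ is an inversion if $f$ enters the same neuron as $e$, or enters an ancestor of that neuron. The number of inversions is denoted by $\Lambda$.

We always have $\Lambda\le|I||J|$. In the setting of (1), $\Lambda=0$.

### 3.2 Prompted networks

**Definition 2 (Prompted network).** A prompted network of type $(p,q,w)$ has $q\ge1$ prompt neurons. Each has one incoming edge, from the constant neuron, and these edges form $J$. Their outputs $z$ and the input $x\in\mathbb R^p$ are fed to a fully connected sign network $g_u(x,z)$, in which every neuron has a threshold edge. The network $g_u$ has at least one hidden layer, and the first has $w$ neurons. Its edges form $I$.

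Thus $|J|=q$ and $\Lambda=|I|q$. After an affine change of the first-layer weights we may take $z\in\{0,1\}^q$, so that
$$B_u=\{g_u(\cdot,z):z\in\{0,1\}^q\}.$$

Our upper and lower bounds meet when $|I|=O(wp)$. For example, with one hidden layer and $q\le p$ we have $|I|\le5wp$.

### 3.3 Slack

**Definition 3 (Slack).** A class $B$ has at most $K$ *cuts* if, from every line parallel to the first coordinate axis, one can remove at most $K$ points so that every $h\in B$ is constant on each remaining interval. For a prompted network of type $(p,q,w)$ and an integer $b\ge0$, a rule has slack $b$ if its output always has at most $w2^{q+b}$ cuts.

For a fixed prompt, a first-layer neuron changes its value at most once along a line. Hence a rule with outputs in $\mathscr C$ has slack $0$. A rule has slack $b$ if it returns either of the following:

- a union of $2^b$ members of $\mathscr C$;
- a bias of any prompted network of type $(p,q',w')$ with $w'2^{q'}\le w2^{q+b}$.

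In the second case, the later layers may have any depth and width. They may even be retrained for each task.

## 4 Results for arbitrary shared weights

**Theorem 1 (The inversion bound).** *For every sign network with $I\neq\emptyset$, every factory, and all $k,m\ge1$,*
$$\mathbb E_S\sup_{B\in\mathscr C}\big|\epsilon_{\mathcal D}(B)-\epsilon_S(B)\big|\le C\sqrt{\frac{(|I|+\Lambda)\log(3|E|)}{k}}+C\sqrt{\frac{(|J|+1)\log(|J|+3)}{m}}.$$

The expected excess risk of C-ERM is at most twice this quantity. The proof rests on the following count. Let $\Pi(\ell,n)$ be the largest number of tuples $(B|_{o_1},\dots,B|_{o_\ell})$, $B\in\mathscr C$, over all lists $o_1,\dots,o_\ell$ of $n$ instances each. Here $B|_o$ is the set of labelings of $o$ by members of $B$.

**Lemma 1.** $\log\Pi(\ell,n)\le(|I|+\Lambda)\log(9\ell n)$.

The next theorem shows that the term $\Lambda$ cannot be dropped.

**Theorem 2 (Product lower bound 1).** *Consider a prompted network of type $(p,q,w)$ with $p,q\ge2$. For all $k,m$ and every rule $N$ with outputs in $\mathscr C$, some factory satisfies*
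$$\mathbb E\,\epsilon_{\mathcal D}(N(S))-\inf_{B\in\mathscr C}\epsilon_{\mathcal D}(B)\ge\frac1{80}\min\left\{1,\sqrt{\frac{w(p-1)q}{k}}\right\}.$$

When $|I|=O(wp)$, this matches the first term of Theorem 1 up to the factor $\sqrt{\log(3|E|)}$.

## 5 Results for realizable factories

### 5.1 Lower and upper bounds

The proof of Theorem 2 uses the exact size of the architecture. The next bound uses only the number of cuts, and holds although a perfect bias exists.

**Theorem 3 (Product lower bound 2).** *Consider a prompted network of type $(p,q,w)$. For all $k,m$ and every rule $N$ with slack $b$, some realizable factory satisfies*
$$\mathbb E\,\epsilon_{\mathcal D}(N(S))\ge\frac1{16}\min\left\{1,\;c\,\frac{wp}{k}\left(1+\frac q{b+1}\right)\right\}.$$

As the prompt varies, the threshold of a neuron on a line ranges over a translate of a set of subset sums. Each of the $wp$ pairs of a neuron and a line can have its own secret translation, and a task reveals one point of one translate. The following lemma gives a set whose translates stay hard to cover after about $q/(b+1)$ points have been seen.

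**Lemma 2 (Hard translates).** *For all integers $q\ge1$ and $b\ge0$ there are $\theta\in\mathbb Z_{\ge0}^q$, a finite set $\Xi\subset\mathbb Z_{\ge0}$ and a number $n_0\ge c(1+q/(b+1))$ with the following property.*

*Let $0\le n<n_0$. Draw $\xi\in\Xi$ and $z_0,\dots,z_n\in\{0,1\}^q$ uniformly and independently, and put $X_i=\xi+\langle\theta,z_i\rangle$. Let $\pi$ be the conditional distribution of $X_0$ given $X_1,\dots,X_n$. Then*
$$\mathbb P\big[\pi(X_0)\le2^{-q-b-2}\big]\ge1/2.$$

In the construction, each digit of $X_i$ avoids one secret residue, and finding that residue is a coupon collector's problem.

There is a matching rule. Say that $u$ *fits* a data set if some member of $B_u$ makes no error on it.

> **Algorithm 1: The list transferring rule.** Put $k'=\lfloor k/2\rfloor$.
>
> 1. Pair every instance in the first $k'$ data sets with all $2^q$ prompts. Form a set $F$ containing one vector $u$ for each labeling of these pairs by a network $g_u$.
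> 2. Give every $u\in F$ score 1. Go through the next $k'$ data sets. After each one, multiply by $2^{-b-1}$ the score of every $u$ that does not fit it.
> 3. Choose one of these $k'$ rounds uniformly. Draw $2^b$ vectors independently, in proportion to their scores before that round. Return the union of their biases.

**Theorem 4 (The list bound).** *For every prompted network, every realizable factory, and all $k\ge2$, $m\ge1$ and $b\ge0$, Algorithm 1 has slack $b$ and satisfies*
$$\mathbb E\,\epsilon_{\mathcal D}(N(S))\le C\,\frac{|I|}{k}\left(\frac q{b+1}+\log(2km)\right)+\frac{q+b+1}{m}.$$

Let $k_b(\epsilon)$ be the least $k$ for which, with a suitable $m$, some rule with slack $b$ has expected risk at most $\epsilon$ on all realizable factories.

**Corollary 1 (Quantitative results).** *Consider a prompted network with $|I|\le Awp$. If $\epsilon\le1/20$ and $|J|/(b+1)\ge\log(|I|/\epsilon)$, then*
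$$\frac cA\cdot\frac{|I||J|}{(b+1)\epsilon}\le k_b(\epsilon)\le C\cdot\frac{|I||J|}{(b+1)\epsilon}.$$

*Proof.* The lower bound follows from Theorem 3. For the upper bound, apply Theorem 4 with $m=\lceil2(q+b+1)/\epsilon\rceil$ and $k$ of the stated order. Since $b<q\le|I|$, we have $\log(2km)=O(\log(|I|/\epsilon))$. □

### 5.2 Tradeoffs

**Tradeoff between $k$ and $|J|$** Take $p=q=w$, bounded depth, hidden layers of equal width, and a small fixed $\epsilon$. If only the output layer is task-specific, Theorem 1 shows that $O(w^2\log w)$ source tasks suffice. If only the prompt is task-specific, $\Theta(w^3)$ are needed. Both designs have $\Theta(w^2)$ shared and $\Theta(w)$ specific weights.

**Tradeoff between $k$ and the size of the transferred network** Take one hidden neuron and $p=q$, so that $|E|=\Theta(q)$. The whole class has VC dimension $O(|E|\log|E|)$, yet finding a good bias takes $\Omega(|E|^2)$ tasks. Suppose that the learner may use polynomial width, any depth and $O(\log|E|)$ additional prompt bits. It still needs $\Omega(|E|^2/\log|E|)$ tasks.

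**Tradeoff between $k$ and $m$** Galanti et al. (2016, Section 6.3) interpret the first logarithm in (1) as a requirement that $k$ grow like $\log m$ to avoid overfitting the source tasks. By Theorem 1 there is no such requirement, for any choice of $I$.

**The role of precision** If every shared weight is restricted to $\beta$ bits, there are at most $2^{\beta|I|}$ biases, and $O(\beta|I|)$ tasks suffice at fixed accuracy. Any product lower bound therefore needs $\Omega(|J|)$ bits per weight. There is also no conflict with the PAC-Bayes estimate $k=O(|I|/\epsilon^2)$ of Galanti et al. (2016, Section 6.3.1). That estimate concerns Gaussian perturbations of weights with $\|u\|^2=O(|I|)$.

## 6 Related Work

Baxter (2000) bounds the number of tasks by the number of weights in a Lipschitz feature map, and Maurer et al. (2016) give norm-based bounds. In both works the shared part precedes the specific part. Alon et al. (2024) prove an $\Omega(1/k)$ lower bound for proper rules on finite families, with a constant that depends on the family.

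Upper bounds of product type arise from eliminating quantified variables (Goldberg & Jerrum, 1995). For halfspaces over a rank-$r$ linear representation of $\mathbb R^p$, Aliakbarpour et al. (2024) count sign patterns and obtain $\tilde O(pr^2/\epsilon^4)$ tasks for a proper rule. They also show that $O(p)$ tasks suffice for an unrestricted improper rule. Lemma 1 follows this approach and keeps track of where the specific edges lie.

The closest lower bounds come from hyperparameter tuning, in the setting of Balcan et al. (2025). Le et al. (2026, Theorem 5.2) and Nguyen & Nguyen (2026) construct inner objectives for which the pseudo-dimension is at least of the order of the number of outer parameters times the number of inner ones. The observation that inner minimization can multiply capacity is thus already present in their work. Storing many bits in one weight goes back at least to the bit extraction arguments of Bartlett et al. (1998). Those results establish shattering for specially designed objectives. Ours bound the risk of transferring rules for sign networks under the 0-1 loss, cover realizable factories and larger output classes, and determine what the larger classes gain.

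We also borrow several techniques. The packing argument for Theorem 1 adapts the random extraction of Dudley (1978), and Theorem 2 ends with the method of Assouad (1983). Algorithm 1 builds a finite cover from data, in the spirit of Hopkins et al. (2022), and then applies the update of Littlestone & Warmuth (1994).

## 7 Conclusions

The number of source tasks depends on the position of the specific weights as well as on their number. When they follow the shared weights, about $|I|$ tasks suffice. When they precede them, $|I||J|$ tasks can be necessary, and enlarging the network helps only logarithmically.

Our lower bounds concern the choice of a bias. They do not say that the individual tasks are hard to learn from scratch, and they do not cover real-valued prompts. They also count only first-layer weights. Whether every layer of a deep prompted network contributes its own product remains open.

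## A Proofs for the claims in Section 4

**Lemma 1.** First consider one neuron with shared weights $u$, specific weights $v\in\mathbb R^\kappa$, and $n$ fixed inputs $(a_j,a'_j)$. Put
$$L=\{(\langle v,a'_j\rangle)_{j\le n}:v\in\mathbb R^\kappa\},\qquad O_\sigma=\{y\in\mathbb R^n:\operatorname{sign}(y_j)=\sigma_j\text{ for all }j\}.$$
The output vector $\sigma$ is unattainable exactly when $L$ misses $O_\sigma-(\langle u,a_j\rangle)_j$. By (F4), this happens exactly when some elementary vector $\lambda$ of $L^\perp$ satisfies
$$\langle\lambda,y\rangle>\sum_j\lambda_j\langle u,a_j\rangle\qquad\text{for all }y\in O_\sigma.$$
Since $O_\sigma$ is invariant under positive scaling, this condition depends only on the three-valued sign of the right side. Elementary vectors of $L^\perp$ have at most $\kappa+1$ nonzero entries. Hence the signs of at most $(n+1)^{\kappa+1}$ linear forms in $u$ determine the set of attainable outputs.

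Now order the neurons topologically. Let neuron $\nu$ have $i_\nu$ shared and $\kappa_\nu$ specific incoming edges. Let $Q_\nu$ count the specific edges entering $\nu$ or its ancestors, so that $\Lambda=\sum_\nu i_\nu Q_\nu$.

Fix $o_1,\dots,o_\ell$. At stage $\nu$, group the vectors $u$ according to the sets of activation tables that the first $\nu$ neurons can produce on each list. Within a group from stage $\nu-1$, the possible arrays of inputs to $\nu$ are fixed. By (2), applied to the ancestors of $\nu$, there are at most $(2n+1)^{Q_\nu-\kappa_\nu}$ of them per list.

The specific weights entering $\nu$ affect no earlier neuron. A new table is therefore an old table together with any output attainable on its input array. So the new sets of tables are determined by the signs of at most $\ell(2n+1)^{Q_\nu+1}$ linear forms in $i_\nu$ variables. By (2), each group splits into at most $\big(3\ell(2n+1)^{Q_\nu+1}\big)^{i_\nu}$ parts. Multiplying over $\nu$ gives
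$$\log\Pi(\ell,n)\le|I|\log(3\ell)+(|I|+\Lambda)\log(2n+1)\le(|I|+\Lambda)\log(9\ell n).\qquad\square$$

**Theorem 1.** Put $\Gamma=|I|+\Lambda\le|E|^2$ and $f_B(s)=\min_{h\in B}\epsilon_s(h)$. Let $v=C(|J|+1)\log(|J|+3)$ bound the VC dimension of every bias. By (F1),
$$\sup_B|\epsilon_{\mathcal D}(B)-\mathbb Ef_B(s_1)|\le C\sqrt{v/m}.$$
It remains to bound the uniform deviation of the functions $f_B$.

Fix $s_1,\dots,s_k$, and suppose that $M\ge3$ of these functions are $\gamma$-separated in empirical $L_2$, where $\gamma\le1$. They are then $\gamma^2$-separated in empirical $L_1$.

Choose $i$ uniformly, and let $s'$ consist of $n=\lceil Cv/\gamma^4\rceil$ independent uniform draws from $s_i$. By (F1), for a suitable $C$, every $B$ satisfies $\mathbb E|f_B(s')-f_B(s_i)|\le\gamma^2/4$. Each separated pair therefore takes different values on $s'$ with probability at least $\gamma^2/2$.

Draw $\ell=\lceil4\gamma^{-2}\log M\rceil$ independent copies of $s'$. Since $\binom M2e^{-\ell\gamma^2/2}<1$, some outcome distinguishes all pairs. Thus $M\le\Pi(\ell,n)$. By Lemma 1, the number $x=(\log M)/\Gamma$ satisfies
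$$x\le\log x+\log(Cv\Gamma\gamma^{-6}).$$
Using $\log x\le x/2$, we obtain $\log M\le C\Gamma\log(3|E|/\gamma)$. Fact (F2) completes the proof. □

**The planted bias.** Both lower bounds use the following construction. Write $x=(x_1,y)$ with $y\in\mathbb R^{p-1}$. Let $y_0=0$, and let $y_1,\dots,y_{p-1}$ be the standard basis. *Line $j$* is $\mathbb R\times\{y_j\}$.

Suppose that we are given thresholds
$$t_{ij}(z)=\rho_{ij}+\langle\theta_i,z\rangle\in(i-\tfrac14,i+\tfrac14),\qquad 1\le i\le w,\quad 0\le j<p,\quad z\in\{0,1\}^q.$$
The $y_j$ are affinely independent, so first-layer neuron $i$ can compute $h_i=\operatorname{sign}(x_1-t_{ij}(z))$ on every line $j$. Let a neuron of the next layer compute
$$\operatorname{sign}\Big(\sum_i(-1)^{i+1}(h_i+1)-1\Big),$$
and let any further layers copy it. We call the resulting bias *planted*. On line $j$, within the window $|x_1-i|<1/2$, its output changes once, from $(-1)^i$ to $(-1)^{i+1}$, at $t_{ij}(z)$.

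A *site* is a pair $(j,a)$ with $|a-i|<1/4$ for some $i\in\{1,\dots,w\}$. Given $0<\tau<1/4$, we identify it with the task that is uniform on the two examples
$$\big((a-\tau,y_j),(-1)^i\big),\qquad\big((a+\tau,y_j),(-1)^{i+1}\big).$$
The planted bias has risk at most $1/2$ on every site, and risk $0$ on the sites $(j,t_{ij}(z))$. A class in which no hypothesis distinguishes the two instances has risk $1/2$.

In both lower bounds we reveal the source tasks to the rule. This only helps it, since it can then sample $S$ itself.

**Theorem 2.** Choose numbers $\mu_i\in(i-1/8,i+1/8)$ and $\theta_{il}\in(0,1/(8q))$ that are jointly linearly independent over $\mathbb Q$. All spans and dimensions in this proof are over $\mathbb Q$. We use two kinds of sites.

- The *anchors* lie on line $0$, at the points of $K_i=\{\mu_i+\langle\theta_i,z\rangle:z\in\{0,1\}^q\}$ for $i\le w$.
- The *probes* lie on the lines $j\ge1$, at the points $\mu_i\pm\theta_{il}$. They form $T=w(p-1)q$ pairs, indexed by $t=(i,j,l)$.

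For $\sigma\in\{\pm1\}^T$, plant a bias $B^\sigma$ with
$$\rho_{i0}=\mu_i,\qquad\rho_{ij}=\mu_i-\sum_{l:\,\sigma_{ijl}=-1}\theta_{il}.$$
It has risk $0$ on all anchors, and on the probe of sign $\sigma_t$ in every pair $t$.

*Step 1: exact thresholds.* Consider any $B\in\mathscr C$. A first-layer neuron with nonzero weight on $x_1$ has thresholds $\rho'_j+\langle\theta',z\rangle$ on line $j$. Say that it *hits* $(j,a)$ if one of these lies in $[a-\tau,a+\tau]$. Other neurons hit nothing. On a site that no neuron hits, $B$ has risk $1/2$.

Assigning prompts to some of the anchors and probes gives a linear system $\rho'_j+\langle\theta',z\rangle=a$ in the unknowns $(\rho',\theta')$. There are finitely many such systems, and the residual of each inconsistent one is bounded away from zero. Choose $\tau$ below all these bounds. Every neuron can then be replaced by one that attains exactly all the sites it hits. We count exact hits by these replacements.

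On each line, the thresholds of a replacement form a *cube*. It has at most $2^q$ points, affine dimension at most $q$, and linear span of dimension at most $q+1$.

*Step 2: anchors.* We claim that a cube $K'$ either equals some $K_i$ or contains at most $\frac34 2^q$ anchors.

Suppose that $K'$ meets at least two of the $K_i$, in sets of affine dimensions $r_i$. Independence gives $\sum(r_i+1)\le q+1$. An affine subspace of dimension $r$ contains at most $2^r$ points of $\{0,1\}^q$. So $K'$ contains at most $\sum2^{r_i}\le2^{q-1}+1\le\frac34 2^q$ anchors.

Suppose instead that $K'$ contains more than three quarters of one $K_i$. Then the two cubes have the same $q$-dimensional affine hull. The coordinates of $\mu_i+\langle\theta_i,z\rangle$ in the affine frame of $K'$ are affine functions $A_l(z)$. Each $A_l(A_l-1)$ vanishes on more than three quarters of $\{0,1\}^q$. A quadratic polynomial that is nonzero somewhere on $\{0,1\}^q$ is nonzero on at least a quarter of it. Hence all $A_l$ take values in $\{0,1\}$, so $K_i\subseteq K'$. Equality follows by counting, which proves the claim.

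Call a neuron *matched* if its cube on line $0$ is some $K_i$. If $g$ neurons are unmatched, at least a fraction $g/(4w)$ of the anchors is missed.

*Step 3: probes.* On one line, probes taken from different pairs are linearly independent. Any cube therefore contains at most $2(q+1)\le3q$ probes.

The cube of a matched neuron is a translate of $K_i$. Its differences are combinations of $\theta_{i1},\dots,\theta_{iq}$ with coefficients in $\{0,\pm1\}$. If it contains two probes, both have index $i$ and they belong to different pairs. Hence it contains at most $q$ probes. Altogether, at most $T(1+2g/w)$ probes are hit.

*Step 4: the factory.* Put $\eta=\frac12\min\{1,\sqrt{T/k}\}$. The factory $\mathcal D_\sigma$ spreads mass $4/5$ uniformly over the anchors. It gives mass $(1\pm\eta\sigma_t)/(10T)$ to the probe of sign $\pm$ in pair $t$. Then $\epsilon_{\mathcal D_\sigma}(B^\sigma)\le(1-\eta)/20$.

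Let $\hat\sigma_t\in\{0,\pm1\}$ be the indicator that $B$ hits the positive probe of pair $t$, minus the indicator that it hits the negative one. Steps 2 and 3 give
$$\epsilon_{\mathcal D_\sigma}(B)\ge\frac12\left[\frac45\cdot\frac g{4w}+\frac15\left(\frac12-\frac gw-\frac\eta{2T}\sum_t\sigma_t\hat\sigma_t\right)\right].$$
The terms in $g$ cancel, so the excess risk is at least $\frac\eta{20T}\sum_t(1-\sigma_t\hat\sigma_t)$.

Now draw $\sigma$ uniformly, and let $B$ be the output of the rule. For two vectors $\sigma$ that differ in one coordinate, the laws of the $k$ source tasks have KL divergence
$$\frac{k\eta}{5T}\log\frac{1+\eta}{1-\eta}\le\frac{k\eta^2}T\le\frac14.$$
By Pinsker's inequality their total variation distance is below $1/2$, so $\mathbb E[\sigma_t\hat\sigma_t]\le1/2$. The average excess risk is at least $\eta/40$, and some $\sigma$ attains at least this value. □

## B Proofs for the claims in Section 5

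**Lemma 2.** If $q<3072(b+1)$, take $\theta=0$, $|\Xi|=2^{q+b+2}$ and $n_0=1$. Then $n=0$, and $\pi$ is uniform on $\Xi$.

Otherwise, let $t\ge4$ be the largest integer with $48t2^t\le q/(b+1)$, and put
$$M=2^t,\qquad r=\lfloor q/(3t)\rfloor\ge16M(b+1),\qquad n_0=tM/4.$$
The maximality of $t$ gives $n_0\ge q/(480(b+1))$.

*The construction.* Split the prompt into $r$ blocks of $3t$ bits and a remainder. Read block $l$ in binary as two integers $0\le\alpha_l<M$ and $0\le\beta_l<M^2$, and read the remainder as an integer $\omega$. Let the secrets $\xi_1,\dots,\xi_r$ be independent and uniform in $\{0,\dots,M\}$. Define
$$D_l=\xi_l+\alpha_l+(M+1)\beta_l,\qquad X=\sum_{l=1}^r(2M^3)^{l-1}D_l+(2M^3)^r\omega.$$
This has the form $\xi+\langle\theta,z\rangle$. Since $D_l<2M^3$, the digits $D_l$ can be read from $X$. Given the secrets, $X$ is uniform on $2^q$ values. Modulo $M+1$, the digit $D_l$ is uniform on all residues except $\xi_l-1$.

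Let $\Xi_l$ be the set of values of the $l$-th secret that are consistent with $X_1,\dots,X_n$. Let $\Xi'_l\subseteq\Xi_l$ consist of those that are also consistent with $X_0$. The posterior of the secrets given $X_1,\dots,X_n$ is uniform on $\prod_l\Xi_l$. Therefore
$$\pi(X_0)=2^{-q}\prod_{l=1}^r\frac{|\Xi'_l|}{|\Xi_l|}.\tag{3}$$

*A false candidate often survives.* Fix $l$. The number of values of $\alpha_l$ not seen in the $n$ observations has mean
$$M(1-1/M)^n\ge M4^{-n/M}\ge\sqrt M\ge4.$$
The indicators of unseen values are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, some value is unseen with probability at least $3/4$.

With probability at least $1-2n/M^2\ge7/8$, all observed $\beta_l$ lie in $[1,M^2-2]$. In that case $0\le D_l-\xi'<(M+1)M^2$ for every observation and every $\xi'\in\{0,\dots,M\}$. A candidate $\xi'$ is then excluded only if the residue $\xi'-1$ has been observed. So an unseen value $\alpha$ leaves the false candidate $\xi'\equiv\xi_l+\alpha+1\pmod{M+1}$. It follows that
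$$\mathbb P[|\Xi_l|\ge2]\ge1/2.$$

*The next observation excludes candidates.* Condition on $\xi_l$ and $\Xi_l$, and suppose that $\kappa=|\Xi_l|\ge2$. With probability $(\kappa-1)/M$, the $l$-th digit of $X_0$ has the residue forbidden by one of the false candidates. Put $Y_l=1/(\kappa-1)$ on this event. Put $Y_l=0$ otherwise, and also when $\kappa=1$. Since $1+y\ge2^y$ on $[0,1]$,
$$\frac{|\Xi'_l|}{|\Xi_l|}\le\frac1{1+Y_l}\le2^{-Y_l},\qquad\mathbb EY_l=\frac{\mathbb P[|\Xi_l|\ge2]}M\ge\frac1{2M}.$$

The $Y_l$ are independent and lie in $[0,1]$. Their sum has mean $\mu\ge r/(2M)\ge8(b+1)$ and variance at most $\mu$. By Chebyshev's inequality, with probability at least $1-4/\mu\ge1/2$ the sum is at least $\mu/2\ge b+2$. Substituting in (3) proves the lemma. □

**Theorem 3.** Take $\theta$, $\Xi$ and $n_0$ from Lemma 2. Let the integer $R$ exceed every value of $\xi+\langle\theta,z\rangle$. Call a pair $(i,j)$ with $1\le i\le w$ and $0\le j<p$ a *cell*. Draw independent uniform secrets $\xi_{ij}\in\Xi$, and plant the thresholds
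$$t_{ij}(z)=i+\frac{\xi_{ij}+\langle\theta,z\rangle}{4R},\qquad\text{with }\tau=\frac1{16R}.$$
On each line, the intervals $[a-\tau,a+\tau]$ of distinct possible sites are disjoint.

Put $\eta=\min\{1,wpn_0/(4k)\}$. With probability $\eta$, the factory chooses a uniform cell and a uniform prompt, and returns the site $(j,t_{ij}(z))$. Otherwise it returns the task concentrated on the example $(0,-1)$. The planted bias has risk $0$ on all these tasks, so the factory is realizable.

Draw the source tasks, and a fresh target task conditioned to be a site. The number $n$ of source sites in the target's cell has mean $k\eta/(wp)\le n_0/4$. Hence $n<n_0$ with probability at least $3/4$.

Call a site *light* if its conditional probability of being the target, given the source tasks, is at most $2^{-q-b-2}/(wp)$. The choice of cells is independent of the secrets and prompts, and different cells have independent secrets. So this conditional probability is $1/(wp)$ times the distribution $\pi$ of Lemma 2, computed from the source sites of the same cell. By the lemma, the target is light with probability at least $3/8$.

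Now condition on the source tasks and on the randomness of the rule. Its output has at most $wp2^{q+b}$ cuts on the $p$ lines, and each cut lies in the interval of at most one site. The probability that the target is light and that its interval contains a cut is therefore at most
$$wp2^{q+b}\cdot\frac{2^{-q-b-2}}{wp}=\frac14.$$

So with probability at least $1/8$ the target's interval contains no cut, and the output has risk $1/2$ on the target. Averaged over the secrets, the expected transfer risk is at least $\eta/16$. Some choice of the secrets attains at least this value. □

**Theorem 4.** The output is a union of $2^b$ biases, so the rule has slack $b$. Let $u^*$ realize the factory. Since $B_{u^*}$ is finite, almost every task $d$ has a prompt $z(d)$ for which $g_{u^*}(\cdot,z(d))$ has risk $0$.

*Step 1: the set $F$ contains a good vector.* By (2),
$$\log|F|\le|I|\log(2k'm2^q+1).$$
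For the analysis, attach to each data set $s\sim d^m$ its prompt $z(d)$. These pairs are i.i.d. The events
$$A_u=\{(s,z):g_u(\cdot,z)\text{ errs on }s\}$$
have growth function at most $(2nm+1)^{|I|}$ on $n$ pairs.

Let $u'\in F$ be the representative of $u^*$. Almost surely, none of the first $k'$ pairs lies in $A_{u'}$. By (F3), the expected probability of $A_{u'}$ is at most $C|I|\log(2km)/k'$. Hence the number $L$ of data sets among the next $k'$ that $u'$ does not fit satisfies
$$\mathbb EL\le C|I|\log(2km).$$

*Step 2: the list usually fits.* Put $K=2^b$ and $\beta=1/(2K)$. Let $f_t$ be the fraction of the total score before round $t$ that belongs to vectors fitting the data set of that round. The final total score is at least the score of $u'$, so
$$\sum_{t=1}^{k'}-\log\big(\beta+(1-\beta)f_t\big)\le\log|F|+L(b+1)\log2.\tag{4}$$

We claim that, for all $f\in[0,1]$,
$$-\log\big(\beta+(1-\beta)f\big)\ge c(b+1)(1-f)^K.\tag{5}$$
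If $f\le1/(4\sqrt K)$, the argument of the logarithm is at most $3/(4\sqrt K)$, so the left side is at least $(b+1)/4$. Otherwise, the left side is at least $(1-f)/2$, while
$$(b+1)(1-f)^{K-1}\le(b+1)e^{-(K-1)/(4\sqrt K)}\le C.$$
This proves (5).

The data set of round $t$ is independent of the scores before that round. So the probability $\delta$ that no drawn vector fits a fresh data set equals $\frac1{k'}\sum_t\mathbb E(1-f_t)^K$. By (4), (5) and Step 1,
$$\delta\le\frac C{k'}\,\mathbb E\left[\frac{\log|F|}{b+1}+L\right]\le C\,\frac{|I|}k\left(\frac q{b+1}+\log(2km)\right).$$

*Step 3: from fitting to risk.* The output $B$ has at most $2^{q+b}$ hypotheses. If $\epsilon_d(B)>(q+b+1)/m$, then some member of $B$ is error-free on $s\sim d^m$ with probability at most $2^{q+b}e^{-(q+b+1)}<1/2$. Hence, for every $d$,
$$\epsilon_d(B)\le\frac{q+b+1}m+2\,\mathbb P_{s\sim d^m}[\text{every }h\in B\text{ errs on }s].$$
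Taking expectations gives $\mathbb E\,\epsilon_{\mathcal D}(N(S))\le(q+b+1)/m+2\delta$. □
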